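# Connectedness of Benson proper efficient solutions without a compact base for set-valued vector equilibrium problems under improvement sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider continuous, compact-valued, concave–convex vector equilibrium problems on a compact convex set $A$. The outcomes lie in a Banach space ordered by a solid pointed closed convex cone $C$, and $E\subset C$ is a convex improvement set. We prove that the set of Benson proper efficient solutions is connected for all such problems if and only if $0\notin\operatorname{cl}E$, or $A$ is finite dimensional, or $C$ has a slice property (S) introduced here. None of these conditions requires a base of $C$, and a bounded base is not sufficient. When $C$ is the natural cone of $\ell_\infty([0,1])$ and $0\in\operatorname{cl}E$, every separable metrizable space is homeomorphic to the Benson solutions set of such a problem.

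**MSC:** 90C29; 49J40; 46B40

**Keywords:** Set-valued vector equilibrium problems; Improvement sets; Benson proper efficiency; Scalarization; Connectedness

## 1 Introduction

Improvement sets allow exact and approximate solutions of vector problems to be treated together. They were introduced by Chicco et al. [1] and carried over to infinite dimensional spaces by Gutiérrez et al. [2]. Chen et al. [3] used them to formulate a unified vector equilibrium problem and scalarized several of its solution concepts, including proper efficiency in the sense of Benson [4].

The connectedness of proper efficient solutions of vector equilibrium problems was studied by Gong [5] and by Han and Huang [6]. Liang, Wan and Zhang [7] treated set-valued problems under improvement sets, for which the Benson solutions lie between the Henig solutions and the weakly efficient solutions. In [7, Theorem 4.3] all three sets are shown to be connected under certain hypotheses, and the Benson set alone needs a compact base of the ordering cone. The cone in [7] is also solid, so this assumption forces the outcome space to be finite dimensional. It excludes, for example, the pointwise order on infinitely many criteria (see [8] for such problems).

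These papers write the Benson set as a union of solutions sets of scalar problems, indexed by strictly positive functionals. The separation statement behind this formula is known in mathematical finance as the Kreps–Yan property. It holds in weakly Lindelöf Banach spaces whenever a strictly positive functional exists, and it holds for $L^\infty_+$, but it fails in general [9, 10]. Moreover, a solid cone may have no strictly positive functional at all. We therefore ask: *when does the Benson set remain connected after the compact base, and with it linear scalarization, is given up?*

We answer this question for convex improvement sets $E\subset C$, compact convex sets $A$, and the continuous concave–convex maps of Definition 2.1. Theorem 4.5 states that the Benson set is connected for every such map exactly when at least one of the following holds:

- $0\notin\operatorname{cl}E$;
- $A$ is finite dimensional;
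- $C$ has property (S), a condition strictly weaker than the Kreps–Yan property.

In these cases the Benson set is also nonempty. The first two cases cover every solid pointed closed convex cone. In the remaining case, the Benson set can be disconnected although the Henig and weak sets on either side of it are connected (Corollary 4.6). For the natural cone of $\ell_\infty([0,1])$ it can be any separable metrizable space (Theorem 4.7).

## 2 Preliminaries

Let $Y\ne\{0\}$ be a real Banach space and $C\subset Y$ a pointed closed convex cone with a fixed point $k\in\operatorname{int}C$. Let $C^*$ be the dual cone and $C^\#$ the set of functionals that are positive on $C\setminus\{0\}$. The set
$$\Delta=\{\varphi\in C^*\mid\varphi(k)=1\}$$
is convex, bounded and weak\* compact, and it generates $C^*$. It always carries the weak\* topology. A base of $C$ is a convex set $B$ with $C=\operatorname{cone}B$ and $0\notin\operatorname{cl}B$.

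A nonempty set $E\subset Y$ is an improvement set if $0\notin E$ and $E+C=E$. Throughout, $E$ is a **convex improvement set contained in $C$**. The function $\sigma_E(\varphi)=\inf\varphi(E)$ is finite, nonnegative, concave and upper semicontinuous on $\Delta$. If $0\in\operatorname{cl}E$, then $\sigma_E=0$ on $\Delta$.

Let $A$ be a nonempty compact convex subset of a Hausdorff locally convex space $X$.

**Definition 2.1** A map $F:A\times A\rightrightarrows Y$ is *admissible* if, for all points of $A$ and all $t\in[0,1]$:

1. $F$ has nonempty compact values and is continuous for the Hausdorff metric;
2. $F(tx_1+(1-t)x_2,y)\subset tF(x_1,y)+(1-t)F(x_2,y)+C$;
3. $tF(x,y_1)+(1-t)F(x,y_2)\subset F(x,ty_1+(1-t)y_2)+C$;
4. $F(x,x)\subset C$.

It is *skew* if it is single-valued and $F(x,y)=-F(y,x)$.

**Definition 2.2** ([7]) Put $F(x,A)=\bigcup_{y\in A}F(x,y)$. The set $\operatorname{Be}(F,A;E)$ of Benson proper efficient solutions consists of all $x\in A$ with
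$$\operatorname{cl}\operatorname{cone}(F(x,A)+E)\cap(-C)=\{0\}.$$

We abbreviate it to $\operatorname{Be}$. The sets $\operatorname{We}$ and $\operatorname{He}$ of weakly efficient and Henig efficient solutions are those of [7, Definitions 2.17 and 2.19]. They occur only in Corollary 4.6.

For an admissible $F$ and $\varphi\in\Delta$, define
$$g(x,y,\varphi)=\min\varphi(F(x,y)),\qquad G(x,\varphi)=\min_{y\in A}g(x,y,\varphi)+\sigma_E(\varphi),$$
$$V_\varphi=\{x\in A\mid G(x,\varphi)\ge0\},\qquad P_x=\{\varphi\in\Delta\mid G(x,\varphi)\ge0\}.$$
On the bounded set $\Delta$, weak\* convergence is uniform on compact subsets of $Y$. Hence $g$ is jointly continuous. It is concave in $x$, convex in $y$ and concave in $\varphi$, and $g(x,x,\varphi)\ge0$. Thus $G$ is upper semicontinuous and concave in each variable, and the sets $V_\varphi$ and $P_x$ are compact and convex. Note also that $F(x,A)$ and $F(A\times A)$ are compact.

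**Lemma 2.3** *Let $K$ and $K'$ be nonempty compact convex subsets of Hausdorff locally convex spaces.*

(i) (Fan [11]) *If $u:K\times K\to\mathbb R$ is continuous, convex in its second variable, and nonnegative on the diagonal, then $u(x,\cdot)\ge0$ for some $x\in K$.*

(ii) (Sion [12]) *If $u:K\times K'\to\mathbb R$ is continuous and convex–concave, then $\min_K\max_{K'}u=\max_{K'}\min_Ku$.*

(iii) (Browder [13]) *If $K\subset\mathbb R^n$ and $f:[0,1]\times K\to K$ is continuous, then $\{(t,x)\mid f(t,x)=x\}$ contains a compact connected set meeting both $\{0\}\times K$ and $\{1\}\times K$.*

The next lemma is the classical argument for connectedness (compare [5]).

**Lemma 2.4** *If $F$ is admissible and $\Phi\subset\Delta$ is nonempty and convex, then $\bigcup_{\varphi\in\Phi}V_\varphi$ is nonempty and connected.*

*Proof* Each $V_\varphi$ is nonempty by Lemma 2.3(i). For $\varphi_0,\varphi_1\in\Phi$, the set $\{(t,x)\mid x\in V_{(1-t)\varphi_0+t\varphi_1}\}$ is compact and has nonempty convex fibers over $[0,1]$. It is therefore connected. Its projection to $A$ lies in the union and contains $V_{\varphi_0}\cup V_{\varphi_1}$. □

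**Lemma 2.5** *If $A$ is infinite dimensional, there are continuous affine functions $h_j:A\to\mathbb R$, $j\in\mathbb N$, such that the range of $(h_j)_j$ contains $[-1,1]^{\mathbb N}$.*

*Proof* We choose $u_j\in\operatorname{span}(A-A)$ and $u_j^*\in X^*$ with $u_i^*(u_j)=\delta_{ij}$ by induction. Take $u_j\ne0$ annihilated by the earlier $u_i^*$. It is not in the span of the earlier $u_i$, so the Hahn–Banach theorem gives $u_j^*$.

Since $A-A$ is convex and symmetric, we may rescale so that $2u_j\in A-A$. Then there is $c_j\in A$ with $c_j\pm u_j\in A$. For $s\in[-1,1]^{\mathbb N}$, the series $x(s)=\sum_j2^{-j}(c_j+s_ju_j)$ converges in the compact convex set $A$. The functions $h_j(x)=2^ju_j^*(x-x(0))$ satisfy $h_j(x(s))=s_j$. □

## 3 Scalarization

We replace a single strictly positive functional by a family of functionals.

**Definition 3.1** A set $P\subset\Delta$ is *total* if for each $c\in C\setminus\{0\}$ there is $\varphi\in P$ with $\varphi(c)>0$.

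Since $C$ is closed and pointed, $\Delta$ is total.

**Theorem 3.2** *Let $F$ be admissible. Then $x\in\operatorname{Be}$ if and only if $P_x$ is total.*

*Proof* The set $K_x=F(x,A)+E=(F(x,A)+C)+E$ is convex, and $K_x+C=K_x$. Hence $D=\operatorname{cl}\operatorname{cone}K_x$ is a closed convex cone containing $C$. For $\varphi\in\Delta$ we have $\inf\varphi(K_x)=G(x,\varphi)$. So the nonzero elements of $D^*$ are the positive multiples of elements of $P_x$. By separation, $-c\notin D$ if and only if $\varphi(c)>0$ for some $\varphi\in P_x$. □

**Remark 3.3** Theorem 4.3 of [7] assumes that some $\bar x$ satisfies $F(\bar x,A)\subset E$. Then $P_{\bar x}=\Delta$, and the convexity of the sets $V_\varphi$ shows that $\operatorname{Be}$ is star-shaped about $\bar x$. Such a point cannot exist if $0\in F(x,x)$ for all $x$, and we do not assume one.

The following result is the main tool for finite dimensional $A$.

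**Theorem 3.4** *Let $F$ be admissible and $\dim A<\infty$. Let $P^0,P^1\subset\Delta$ be compact, convex and total, and put $P^t=(1-t)P^0+tP^1$. Then there is a compact connected set $\Sigma\subset[0,1]\times A$, meeting $\{0\}\times A$ and $\{1\}\times A$, such that $P_x\cap P^t$ is total for every $(t,x)\in\Sigma$.*

*Proof* Identify $A$ with a subset of $\mathbb R^n$, $n\ge1$. Each $P^t$ is compact, convex and total. Define
$$r(t,x,y)=\min_{\chi\in P^t}g(x,y,\chi)+n\max_{\varphi\in P^t}g(x,y,\varphi).$$
Both extrema can be taken over the fixed compact set $P^0\times P^1$, so $r$ is continuous.

*Step 1.* We show that
$$x\notin\operatorname{conv}\{y\in A\mid r(t,x,y)<0\}.\tag{1}$$
Otherwise Carathéodory's theorem gives $x=\sum_{l=0}^n\lambda_ly_l$ with $\sum_l\lambda_l=1$ and $r(t,x,y_l)<0$. Repeating points if necessary, we may take all $\lambda_l>0$. Put $a_l=\max_{\varphi\in P^t}g(x,y_l,\varphi)$, and choose $\chi_l\in P^t$ with $g(x,y_l,\chi_l)<-na_l$. Convexity in $y$ yields
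$$0\le g(x,x,\chi_l)<-n\lambda_la_l+\sum_{j\ne l}\lambda_ja_j,\qquad l=0,\dots,n.$$
The right-hand sides add up to zero, a contradiction.

*Step 2.* Let $(z_j)_{j\ge1}$ be dense in $A$. Put
$$\theta_j(t,x)=\min\{1,\max\{0,-r(t,x,z_j)\}\},\qquad f(t,x)=x+\sum_j2^{-j}\theta_j(t,x)(z_j-x).$$
Then $f:[0,1]\times A\to A$ is continuous.

Suppose that $f(t,x)=x$ and that some $\theta_j(t,x)$ is positive. Then $x$ is a countable convex combination of points $z_j$ with $r(t,x,z_j)<0$. In $\mathbb R^n$, such a combination belongs to the convex hull of these points, contrary to (1). By density, every fixed point therefore satisfies $r(t,x,\cdot)\ge0$ on $A$. Let $\Sigma$ be the set given by Lemma 2.3(iii).

*Step 3.* Fix $(t,x)\in\Sigma$ and $\chi\in P^t$. By Step 2,
$$\min_{y\in A}\max_{\varphi\in P^t}\,[g(x,y,\chi)+ng(x,y,\varphi)]\ge0.$$
By Lemma 2.3(ii), a single $\varphi\in P^t$ makes the bracket nonnegative for all $y$. Since $g$ is concave in its last variable and $\sigma_E\ge0$,
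$$\frac{\chi+n\varphi}{n+1}\in P_x\cap P^t.$$
This functional is positive at every point of $C$ at which $\chi$ is positive. As $P^t$ is total, so is $P_x\cap P^t$. □

**Remark 3.5** The factor $n$ is suggested by the Minkowski–Radon bound for the asymmetry of a convex body in $\mathbb R^n$ (see [14]). Step 1 adapts that classical type of estimate to bifunctions.

For infinite dimensional $A$ we need a condition on the cone. Given a sequence $d=(d_j)$ in $Y$, put
$$\Delta(d)=\{\varphi\in\Delta\mid\varphi(d_j)\ge0\text{ for all }j\}.$$
A *slice* of $\Delta(d)$ is an equivalence class of $\Delta(d)$ for the relation "$\varphi(d_j)=\chi(d_j)$ for all $j$".

**Definition 3.6** The cone $C$ has *property (S)* if, for every sequence $d$ such that $\Delta(d)$ is total, some slice of $\Delta(d)$ is total.

**Theorem 3.7** *Let $F$ be admissible, let $0\in\operatorname{cl}E$, and let $C$ have property (S). Then there is a nonempty convex set $\Phi\subset\Delta$, depending on $F$, such that $\operatorname{Be}=\bigcup_{\varphi\in\Phi}V_\varphi$.*

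*Proof* Let $[\varphi]$ be the set of $\chi\in\Delta$ that agree with $\varphi$ on $F(A\times A)$, and put
$$\Phi=\{\varphi\in\Delta\mid[\varphi]\text{ is total}\}.$$
This set is convex, because $[(1-t)\varphi+t\chi]\supset(1-t)[\varphi]+t[\chi]$. Since $\sigma_E=0$, the relation $x\in V_\varphi$ implies $[\varphi]\subset P_x$. Hence $V_\varphi\subset\operatorname{Be}$ for $\varphi\in\Phi$.

Let $(v_j)$ be dense in $F(A\times A)$, and choose $\lambda_j$ with $v_j+\lambda_jk\in C$. If a sequence $d$ includes all these vectors, each slice of $\Delta(d)$ lies in one class $[\varphi]$. Taking only these vectors gives $\Delta(d)=\Delta$, so (S) yields $\Phi\ne\emptyset$.

Now let $x\in\operatorname{Be}$, and add to these vectors a countable dense subset of $F(x,A)$. Then $\Delta(d)=P_x$, which is total. Any member $\varphi$ of a total slice satisfies $\varphi\in\Phi$ and $x\in V_\varphi$. □

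**Remark 3.8** The Kreps–Yan property requires $D^*\cap C^\#\ne\emptyset$ for every closed convex cone $D\supset C$ with $D\cap(-C)=\{0\}$. It implies (S). Indeed, if $\Delta(d)$ is total, apply it to the closed convex cone generated by $C$ and the $d_j$. This gives a strictly positive element of $\Delta(d)$, whose slice is total. By [10], property (S) therefore holds for $L^\infty_+$ over a probability space, and for cones with a base in weakly Lindelöf spaces, such as separable or reflexive spaces.

**Example 3.9** (Property (S) without a base) Let $\Gamma$ be an uncountable discrete space. Let $Y$ be the space of continuous functions on its one-point compactification, with the natural cone and $k=1$. Then $\Delta$ consists of the probability measures. A set of measures is total exactly when every point of $\Gamma$ is an atom of one of them. In particular $C^\#=\emptyset$, so the Kreps–Yan property fails.

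Given $d$, all the $d_j$ are constant outside a countable set $\Gamma_0\subset\Gamma$. If $\Delta(d)$ is total, a countable convex combination gives $\varphi\in\Delta(d)$ with atoms at all points of $\Gamma_0$ and at one further point of $\Gamma$. This last atom can be moved to any point of $\Gamma\setminus\Gamma_0$ without leaving the slice of $\varphi$. So that slice is total, and (S) holds.

The failure of the Kreps–Yan property in a nonseparable $\ell_1$ space goes back to [9, Example 2.1]. In the next example, countably many vectors already witness the failure.

**Example 3.10** (A bounded base without property (S)) Let $\Omega=\{0,1\}^{\mathbb N}$ and let $T$ be the set of nonempty finite binary words. Write $\omega|n\in T$ for the first $n$ digits of $\omega\in\Omega$. Let $Y=\ell_1(\{*\}\cup T\cup\Omega)$, with unit vectors $e_i$ and coordinate functionals $e_i^*$, and put $k=e_*$.

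Let $B$ be the closed convex hull of the vectors
$$e_s,\qquad e_\omega,\qquad e_{\omega|n}-2^{-n}e_\omega,\qquad k+\tfrac12u\qquad(s\in T,\ \omega\in\Omega,\ n\ge1,\ \|u\|\le1).$$
It is bounded, and the sum of the coordinates is at least $1/2$ on it. So $C=\operatorname{cone}B$ is closed and pointed, has the bounded base $B$, and contains $k$ in its interior.

Let $d$ list the vectors $e_s$ ($s\in T$) and $k-2^n\sum_{|s|=n}e_s$ ($n\ge1$). The functionals
$$e_*^*,\qquad e_*^*+2^{-|s|}e_s^*,\qquad e_*^*+e_\omega^*+\sum_n2^{-n}e^*_{\omega|n}$$
have norm one and are nonnegative on the generators of $B$ and on the terms of $d$. They belong to $\Delta(d)$ and separate the points of $Y$. Hence $\Delta(d)$ is total.

On a given slice, the numbers $a_s=\varphi(e_s)\ge0$ are fixed and satisfy $\sum_{|s|=n}2^na_s\le1$. Every member of the slice satisfies
$$0\le\varphi(e_\omega)\le\rho(\omega):=\inf_n2^na_{\omega|n}.$$
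Finitely many distinct points of $\Omega$ have distinct initial words of some common length, so $\sum_\omega\rho(\omega)\le1$. Since $\Omega$ is uncountable, $\rho(\omega)=0$ for some $\omega$. The whole slice vanishes at this $e_\omega\in C\setminus\{0\}$. Thus (S) fails.

## 4 Connectedness of the solutions set

We first give two results that need no further assumption on $C$.

**Theorem 4.1** *If $F$ is admissible and $0\notin\operatorname{cl}E$, then $\operatorname{Be}$ is nonempty, and any two of its points are joined by a polygonal path in $\operatorname{Be}$.*

*Proof* By separation, the convex set $\Delta_+=\{\varphi\in\Delta\mid\sigma_E(\varphi)>0\}$ is nonempty. Put $V_\varphi^\circ=\{x\mid G(x,\varphi)>0\}$. This set is convex, and for $\varphi\in\Delta_+$ it is nonempty by Lemma 2.3(i). If $x\in V_\varphi^\circ$, concavity gives
$$(1-t)\varphi+t\chi\in P_x\quad\text{for each }\chi\in\Delta\text{ and all sufficiently small }t>0.\tag{2}$$
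So $P_x$ is total, and $V_\varphi^\circ\subset\operatorname{Be}$. In particular, $\operatorname{Be}\ne\emptyset$.

Next we show that $P_x\cap\Delta_+\ne\emptyset$ for each $x\in\operatorname{Be}$. If $G(x,\varphi)>0$ for some $\varphi\in\Delta$, apply (2) with $\chi\in\Delta_+$. Otherwise, separation and the compactness of $F(x,A)$ give
$$0\in\operatorname{cl}(F(x,A)+E)=F(x,A)+\operatorname{cl}E.$$
Thus $-e\in F(x,A)$ for some $e\in\operatorname{cl}E\subset C\setminus\{0\}$. Choose $\varphi\in P_x$ with $\varphi(e)>0$. Then $0\le G(x,\varphi)\le\sigma_E(\varphi)-\varphi(e)$, so $\varphi\in\Delta_+$.

Now let $x_0,x_1\in\operatorname{Be}$. For $i=0,1$, take $\varphi_i\in P_{x_i}\cap\Delta_+$ and $x_i'\in V^\circ_{\varphi_i}$. By concavity, $(x_i,x_i']\subset V^\circ_{\varphi_i}\subset\operatorname{Be}$.

Put $\varphi_t=(1-t)\varphi_0+t\varphi_1$ and $J_z=\{t\in[0,1]\mid z\in V^\circ_{\varphi_t}\}$ for $z\in A$. A finite concave function on $[0,1]$ is lower semicontinuous, so the sets $J_z$ form an open cover of $[0,1]$. Hence there is a chain $x_0'=z_0,\dots,z_N=x_1'$ with $J_{z_l}\cap J_{z_{l+1}}\ne\emptyset$. Each segment $[z_l,z_{l+1}]$ lies in some $V^\circ_{\varphi_t}\subset\operatorname{Be}$. □

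**Theorem 4.2** *If $F$ is admissible and $\dim A<\infty$, then $\operatorname{Be}$ is nonempty, and any two of its points lie in a compact connected subset of $\operatorname{Be}$.*

*Proof* Theorems 3.2 and 3.4 with $P^0=P^1=\Delta$ give $\operatorname{Be}\ne\emptyset$.

For $x_0,x_1\in\operatorname{Be}$, apply Theorem 3.4 with $P^i=P_{x_i}$. The projection of $\Sigma$ to $A$ is a compact connected subset of $\operatorname{Be}$. For $i=0,1$, choose $(i,x_i')\in\Sigma$. The set $P_{x_i}\cap P_{x_i'}$ is total. Since each $V_\varphi$ is convex, this set is contained in $P_z$ for every $z\in[x_i,x_i']$. So both segments lie in $\operatorname{Be}$, and we attach them to the projection of $\Sigma$. □

**Remark 4.3** Theorems 4.1 and 4.2 apply when $C^\#=\emptyset$. In that case the union over $C^\#$ in [7, Theorem 3.4(ii)] is empty, whereas $\operatorname{Be}$ is nonempty and connected.

For the converse, we need problems with prescribed sets $V_\varphi$. We obtain them from an augmented Lagrangian by the familiar passage from a saddle function to a skew bifunction (compare [15]).

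**Lemma 4.4** *Let $0\in\operatorname{cl}E$. Let $w_i:A\to\mathbb R$ and $f_i:A\to Y$, $i\in\mathbb N$, be continuous affine maps, and let $y_i\in A$ satisfy $w_j(y_i)=\delta_{ij}$. Suppose that*
$$W_\varphi=\{x\in A\mid w_i(x)=0\text{ and }\varphi(f_i(x))\ge0\text{ for all }i\}$$
*is nonempty for every $\varphi\in\Delta$. Then there is a skew admissible $F$ with $V_\varphi=W_\varphi$ for all $\varphi\in\Delta$.*

*Proof* Choose $\Lambda_i\ge\sup\{|\varphi(f_i(x))|\mid\varphi\in\Delta,\ x\in A\}$, and write $w_i^-=\max\{0,-w_i\}$. Define
$$L(x,y)=\sum_i\varepsilon_i\Big[w_i(y)f_i(x)+\big(w_i(y)^2+\Lambda_iw_i^-(y)\big)k\Big],\qquad F(x,y)=L(x,y)-L(y,x),$$
where the $\varepsilon_i>0$ are so small that the series converges uniformly. The map $L$ is continuous, affine in $x$ and $C$-convex in $y$. Hence $F$ is skew and admissible.

If all $w_i(x)$ vanish, then $L(\cdot,x)=0$. If $x\in W_\varphi$, the choice of $\Lambda_i$ gives
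$$\varphi(L(x,y))\ge\sum_i\varepsilon_iw_i(y)^2\quad\text{for all }y\in A.\tag{3}$$
Thus $W_\varphi\subset V_\varphi$.

Conversely, let $x\in V_\varphi$, and pick $\bar x\in W_\varphi$. By (3),
$$0\le\varphi(F(x,\bar x))=-\varphi(L(\bar x,x))\le-\sum_i\varepsilon_iw_i(x)^2.$$
So all $w_i(x)$ vanish. Testing with $y=(1-\tau)x+\tau y_i$ now gives $\tau\varphi(f_i(x))+\tau^2\ge0$ for $0<\tau\le1$. Dividing by $\tau$ and letting $\tau\to0$, we obtain $x\in W_\varphi$. □

Because $\varphi(k)=1$, Lemma 4.4 can impose countably many equations and inequalities that are affine in $x$ and affine in $\varphi$, of the kind used below. An equation counts as two inequalities.

**Theorem 4.5** *Let $C$, $E$ and $A$ be as in Section 2. The following statements are equivalent:*

(a) *$\operatorname{Be}(F,A;E)$ is nonempty and connected for every admissible $F$.*

(b) *$\operatorname{Be}(F,A;E)$ is connected for every skew admissible $F$.*

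(c) *$0\notin\operatorname{cl}E$, or $\dim A<\infty$, or $C$ has property (S).*

*Proof* Sufficiency. Theorems 4.1, 4.2 and 3.7, together with Lemma 2.4, show that (c) implies (a). Clearly (a) implies (b).

Necessity. Suppose that (c) fails. Choose $d$ such that $P=\Delta(d)$ is total and none of its slices is total. After scaling, $|\varphi(d_j)|\le1$ for all $\varphi\in\Delta$ and all $j$.

Since $P$ is not a single slice, we may renumber so that $\varphi(d_1)$ is nonconstant on $P$. Choose $a<b$ in the interior of the interval $\{\varphi(d_1)\mid\varphi\in P\}$. Every $\chi\in P$ occurs with positive weight in a convex combination of elements of $P$ that takes the value $a$ at $d_1$. The same holds for $b$. Therefore
$$P\cap\{\varphi(d_1)=a\}\quad\text{and}\quad P\cap\{\varphi(d_1)=b\}\quad\text{are total.}\tag{4}$$

Relabel the functions of Lemma 2.5 as $t,m,\beta,\pi_j,\rho_j,w_i$, with $i,j\in\mathbb N$. They take any prescribed values in $[-1,1]$ simultaneously. Consider the following conditions on $(x,\varphi)$, for all $i$ and $j$:
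$$\begin{gathered}
w_i(x)=0,\qquad 0\le t(x)\le1,\qquad (1-t(x))\varphi(d_j)\ge0,\\
m(x)=\varphi(d_1),\qquad 4\beta(x)=(m(x)-a)(\varphi(d_1)-b),\\
\pi_j(x)=t(x)\varphi(d_j),\qquad \rho_j(x)=\beta(x)\varphi(d_j).
\end{gathered}\tag{5}$$
Apart from $w_i(x)=0$, they have the form $\varphi(f_i(x))\ge0$ with $f_i$ continuous and affine. For each $\varphi\in\Delta$, they can be satisfied with $t(x)=1$ and all other values in $[-1,1]$. By Lemma 4.4, there is a skew admissible $F$ for which $x\in V_\varphi$ is equivalent to (5).

Let $x\in\operatorname{Be}$ and $t(x)<1$. Then $P_x\subset P$. If $t(x)\ne0$ or $\beta(x)\ne0$, the last line of (5) places $P_x$ in one slice, which contradicts Theorem 3.2. Hence $t(x)=\beta(x)=0$, and the second line of (5) gives $m(x)\in\{a,b\}$.

Conversely, take a point $x$ at which $m$ equals $a$ or $b$ and all the other functions vanish. Then $P_x$ is one of the sets in (4), so $x\in\operatorname{Be}$.

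Thus the continuous map $(t,m)$ sends $\operatorname{Be}$ into $\{(0,a),(0,b)\}\cup(\{1\}\times\mathbb R)$ and attains both isolated points. So $\operatorname{Be}$ is disconnected, and (b) fails. □

**Corollary 4.6** *Let $C$ be the cone of Example 3.10, with its bounded base $B$. Let $0\in\operatorname{cl}E$, and let $A$ be infinite dimensional. Then there is a skew admissible $F$ for which $\operatorname{He}\subset\operatorname{Be}\subset\operatorname{We}$, the sets $\operatorname{He}$ and $\operatorname{We}$ are nonempty and connected, and $\operatorname{Be}$ is disconnected.*

*Proof* Take $F$ from Theorem 4.5. We have $F(x,x)=0$, and $F(x,A)+E$ is convex. So the scalarization formulas [7, Theorems 3.1 and 3.4(i)] apply:
$$\operatorname{We}=\bigcup_{\varphi\in\Delta}V_\varphi,\qquad\operatorname{He}=\bigcup_{\varphi\in\Delta,\ \inf\varphi(B)>0}V_\varphi.$$
Both index sets are nonempty and convex, so Lemma 2.4 applies. The inclusions follow from Theorem 3.2. □

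Our last result shows that, for the pointwise order on continuum many criteria, the Benson set can have any separable metrizable topology.

**Theorem 4.7** *Let $Y=\ell_\infty([0,1])$ with its natural cone $C$, and let $0\in\operatorname{cl}E$. There is a metrizable compact convex set $A$ such that every separable metrizable space $S$ is homeomorphic to $\operatorname{Be}(F,A;E)$ for some skew admissible $F$.*

*Proof* Let $\mathbb I=[0,1]^{\mathbb N}$, with coordinate functions $\xi_j$ and a compatible metric $\varrho\le1$. Let $\mathcal M$ be the set of Borel probability measures on $\mathbb I$, with the weak\* topology, and write $\nu(u)=\int u\,d\nu$. Put $A=\mathcal M\times\mathbb I\times\mathbb I$, and denote its points by $x=(\nu,\pi,w)$.

*Step 1: the criteria.* By Urysohn's embedding theorem, we may assume $S\subset\{\xi_1=0\}\subset\mathbb I$. Then $\mathbb I\setminus S$ has the cardinality of the continuum. Let $(p_j)_{j\ge1}$ be dense in $\mathbb I$, and define $\iota:\mathbb I\to\mathbb I$ by
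$$\iota_j(s)=\tfrac14\big(2^{-j}+\varrho(s,p_j)\big)\in(0,\tfrac12).$$
This map is continuous and injective, hence an embedding. Put $\eta=\operatorname{dist}(\cdot,\iota(\mathbb I))$.

For each $s\in\mathbb I\setminus S$, choose an infinite set $\gamma_s\subset\mathbb N$ along which $p_j\to s$. Let $\Gamma$ consist of these sets and of all finite subsets of $\mathbb N$. We regard $\Gamma$ as a subset of $\Omega=\{0,1\}^{\mathbb N}\subset\mathbb I$. It has the cardinality of the continuum, so we identify $Y$ with $\ell_\infty(\Gamma)$ and take $k=1$. A set $P\subset\Delta$ is total exactly when, for each $\gamma\in\Gamma$, some $\varphi\in P$ satisfies $\varphi(1_{\{\gamma\}})>0$.

Let $a_j\in Y$ be the indicator of $\{\gamma\mid j\in\gamma\}$, and put $m(\varphi)=(\varphi(a_j))_j$. The compact convex set $m(\Delta)\subset\mathbb I$ contains all finitely supported $0$–$1$ sequences. Hence $m(\Delta)=\mathbb I$. Let $(b_l)$ list the restrictions to $\Gamma$ of the indicators of clopen subsets of $\Omega$.

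*Step 2: the problem.* Impose the conditions
$$w=0,\qquad\nu(u\xi_j)=\nu(u)\varphi(a_j),\qquad\pi_l=\nu(\eta)\varphi(b_l)$$
for all $j$, all $l$ and all monomials $u$ in the coordinates, including $u=1$. The middle equations say that $\nu$ has the same moments as the Dirac measure at $m(\varphi)$. By the Stone–Weierstrass theorem, they are equivalent to $\nu=\delta_{m(\varphi)}$. Lemma 4.4 therefore gives a skew admissible $F$ with
$$V_\varphi=\Big\{\big(\delta_{m(\varphi)},\ (\eta(m(\varphi))\varphi(b_l))_l,\ 0\big)\Big\}.$$

*Step 3: the solutions.* A point lying in no $V_\varphi$ is not in $\operatorname{Be}$. So let $x\in V_\varphi$.

Suppose first that $m(\varphi)\notin\iota(\mathbb I)$. Then all $\chi\in P_x$ agree on the $b_l$. They induce the same Borel probability measure $\mu$ on $\Omega$, and $\chi(1_{\{\gamma\}})\le\mu(\{\gamma\})$. Since $\mu$ has only countably many atoms, $P_x$ is not total.

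Suppose next that $m(\varphi)=\iota(s)$. Then $x=x_s:=(\delta_{\iota(s)},0,0)$ and $P_x=\{\chi\in\Delta\mid m(\chi)=\iota(s)\}$. We claim that, for $\gamma\in\Gamma$,
$$\chi(1_{\{\gamma\}})>0\text{ for some }\chi\in P_{x_s}\iff\inf_{j\in\gamma}\iota_j(s)>0,\tag{6}$$
where $\inf\emptyset=+\infty$. The forward implication follows from $\chi(1_{\{\gamma\}})\le\chi(a_j)=\iota_j(s)$ for $j\in\gamma$. For the converse, take $0<\tau\le1/2$ not exceeding the infimum. Then $(\iota(s)-\tau\gamma)/(1-\tau)$ belongs to $\mathbb I$, so it equals $m(\chi')$ for some $\chi'\in\Delta$. The functional $\chi=\tau\delta_\gamma+(1-\tau)\chi'$, where $\delta_\gamma$ is evaluation at $\gamma$, has the required properties.

The infimum in (6) is positive for finite $\gamma$. Along $\gamma_{s'}$, the positive numbers $\iota_j(s)$ tend to $\varrho(s,s')/4$. So for $\gamma=\gamma_{s'}$ the infimum is positive exactly when $s'\ne s$. Consequently, $P_{x_s}$ is total if and only if $s\in S$.

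We conclude that $\operatorname{Be}=\{x_s\mid s\in S\}$. Since $s\mapsto x_s$ is an embedding of $\mathbb I$ into $A$, this set is homeomorphic to $S$. □

## 5 Conclusions

For admissible problems on compact convex sets under convex improvement sets $E\subset C$, we have determined the triples $(C,E,A)$ for which the Benson solutions set is always connected. No compact base is needed if $0\notin\operatorname{cl}E$ or if $A$ is finite dimensional. In all other cases the exact requirement is property (S), which neither implies the existence of a base nor follows from the existence of a bounded one.

We have not treated noncompact feasible sets or nonconvex improvement sets. We also do not know whether the conclusion of Theorem 4.7 holds for every baseless cone that fails (S).
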